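# Detecting Interactions among Many Common, Independent Risk Factors: An Exponential Gap between the Asymmetric Independence Model and Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The Asymmetric Independence Model (AIM) of Yu et al. replaces logistic regression (LR) as the null hypothesis of no interaction, with a power advantage proved for two binary factors. We show that with $N$ factors the advantage can be exponential in $\sqrt N$. Suppose that the factors are binary and independent, with known frequencies bounded away from 0 and 1. Suppose also that risk is nondecreasing in each factor and that subjects are sampled at random from the population. Fix $\varepsilon\le 1/5$ and let $N$ be large. Detecting every departure of root-mean-square size $\varepsilon$ from AIM takes $\Theta(N/(\varepsilon^4\log^2N))$ subjects. For LR it takes $\exp(\Omega(\sqrt N/\varepsilon^2))$, which is sharp up to a factor $\log N$ in the exponent. Both lower bounds apply to all tests, even if only synergistic departures must be detected. They come from writing an LR model as an average of deterministic, monotone diseases that are very hard to tell apart from it. We also show that near-linear sample size is lost if AIM's constraints are imposed only at observed subjects, or if rare or dependent factors are allowed.

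# 1 Introduction

An interaction is a departure from a baseline model, so the choice of baseline determines how many subjects are needed to find one. Yu, Miller, Langefeld, Herrington and Wang (Yu(2015)) argued for AIM, in which the log-probability of health is additive, over LR, in which the log-odds are additive. Their Theorem 4 shows that AIM gives the larger likelihood ratio statistic for a synergistic interaction of two binary factors.

Complex diseases may involve thousands of factors, interacting at unknown orders. A saturated alternative then has too many cells to fit. We ask how far the advantage of AIM extends in this setting, when each baseline is given its best possible test.

**Testing a Baseline Model with Many Factors**

Let $X\in\{0,1\}^N$ be the vector of factors and $C\in\{0,1\}$ the disease status. We observe $n$ independent copies of $(X,C)$. Unless stated otherwise, the $X_i$ are independent with known frequencies $\pi_i\in[\eta,1-\eta]$, for a fixed $\eta>0$. Write $v_i=\pi_i(1-\pi_i)$, $V=\sum_iv_i\ge\eta N/2$ and $|x|=\sum_ix_i$. The positive constants $c$ and $K$ depend only on $\eta$.

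A *table* is a function $p(x)=P(C=1\mid X=x)$. Norms, inner products and distances are those of $L^2$ under the law of $X$. A table is *monotone* if it is nondecreasing in every factor. It is *synergistic* if, in addition, $0<p<1$ and every pair of factors has a nonnegative interaction contrast on the logit scale at every setting of the other factors. This is the condition of (Yu(2015)), imposed on every $2\times2$ subtable.

With $\sigma(t)=1/(1+e^{-t})$, the monotone members of the two baseline models are

$$\mathrm{AIM}=\{1-e^{-\beta_0-\beta\cdot x}:\ \beta_0,\beta_1,\dots,\beta_N\ge0\},$$

$$\mathrm{LR}=\{\sigma(b+a\cdot x):\ b\in\mathbb R,\ a_1,\dots,a_N\ge0\}.$$

Both lie in the class $\mathcal G$ of all tables $F(a\cdot x)$ with $F:\mathbb R\to[0,1]$ nondecreasing. A table far from $\mathcal G$ has an interaction that no monotone change of scale removes.

For a baseline model $\mathcal M$, let $n_{\mathcal M}(N,\varepsilon)$ be the least $n$ for which some test has level 0.05 on $\mathcal M$ and power at least 0.8 against every monotone table at distance at least $\varepsilon$ from $\mathcal M$. The next section bounds this quantity. The proofs are in Appendices A–E.

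# 2 Sample Sizes under AIM and LR

**The Gap between the Two Models**

**Theorem 1: Let $0<\varepsilon\le1/5$. For all $N\ge N_0(\eta,\varepsilon)$,**

$$\frac{cN}{\varepsilon^4\log^2N}\le n_{\mathrm{AIM}}(N,\varepsilon)\le\frac{KN}{\varepsilon^4\log^2N},\tag{1}$$

$$\exp\left(\frac{c\sqrt N}{\varepsilon^2}\right)\le n_{\mathrm{LR}}(N,\varepsilon)\le\exp\left(\frac{K\sqrt N\log N}{\varepsilon^2}\right).\tag{2}$$

**Both lower bounds remain true if power is required only against synergistic tables at distance at least $\varepsilon$ from $\mathcal G$.**

*Comments:*

1) By the last sentence, the gap holds for one common class of alternatives. Only the null hypothesis changes.

2) There is no restriction on the order of the interactions. Even so, for large $N$, AIM can be tested with fewer subjects than it has parameters.

**A Deterministic Disease that Imitates LR**

For a random table $p$ and a fixed table $r$, consider two experiments. In one, $p$ is drawn once and then $n$ subjects are drawn from it. In the other, $n$ subjects are drawn from $r$. Let $\delta_n(p,r)$ be the total variation distance between the two laws of the data. With $X'$ an independent copy of $X$, define

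$$\rho(a)=E\exp\Big(-\tfrac12\sum_ia_iX_i(1-X_i')\Big).$$

**Theorem 2: Let $X$ have any distribution, and let $r(x)=\sigma(b+a\cdot x)$ with all $a_i\ge0$. There is a random monotone function $f:\{0,1\}^N\to\{0,1\}$ such that $P(f(x)=1)=r(x)$ for every $x$, and $\delta_n(f,r)\le4n^2\rho(a)$ for every $n$. For independent factors,**

$$\rho(a)=\prod_i\big(1-v_i(1-e^{-a_i/2})\big)\le\exp\Big(-\tfrac13\sum_iv_i\min(a_i,1)\Big).\tag{3}$$

This bound is not asymptotic. Take 10,000 independent factors of frequency $1/2$, each with odds ratio 1.05. Then $\rho(a)<10^{-26}$. With ten billion subjects, the data are within $10^{-5}$ in total variation of data on a randomly chosen monotone disease that the measured factors determine completely.

**The Role of AIM's Constraints**

Under AIM, removing a factor prevents the disease only when that factor is its sole cause. These events are disjoint for different factors, which forces $\sum_i\mathrm{Cov}(C,X_i)\le1$. Under LR the sum can have order $\sqrt N$. A monotone interaction of very high order makes this sum large. LR can attribute the large sum to main effects, whereas AIM cannot.

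The bound on the sum requires AIM's linear predictor to be nonnegative at every $x$. The next theorem shows the importance of this restriction.

**Theorem 3: The following hold for large $N$.**

**(i) If $F:[0,\infty)\to[0,1]$ is concave and nondecreasing, the upper bound in (1) holds for the model $\{F(\beta_0+\beta\cdot x):\beta_0,\dots,\beta_N\ge0\}$.**

**(ii) If $F:\mathbb R\to[0,1]$ is nondecreasing, with slope bounded away from zero on some interval, then $\mathcal M=\{F(b+a\cdot x):b\in\mathbb R,\ a_i\ge0\}$ has $n_{\mathcal M}(N,\varepsilon_F)\ge e^{c\sqrt N}$ for a constant $\varepsilon_F>0$.**

**(iii) There is an affine function $t$ with nonnegative slopes and $P(t(X)<0)\le e^{-N^{1/3}/2}$ that has the following property. A test with level 0.05 at the table $1-e^{-\max(t,0)}$, and power 0.8 against all monotone tables at distance at least 0.12 from $\mathcal G$, needs at least $e^{cN^{1/3}}$ subjects.**

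Part (i) includes the additive odds model. Part (ii) includes the probit and complementary log-log models. Part (iii) concerns the proposal in (Yu(2015)) to impose the constraints only at the observed factor vectors. With high probability, the table in (iii) satisfies AIM's equation and constraints throughout any sample of polynomial size. A test that treats such tables as null therefore needs more than polynomially many subjects.

**Rare and Dependent Factors**

**Theorem 4: (i) For independent factors with any known frequencies and $N\ge2$, $n_{\mathrm{AIM}}(N,\varepsilon)\le N^{O(1/\varepsilon^2)}$.**

**(ii) For large $N$, if the factors are independent with $\pi_i=k/N$ for an integer $19\le k\le N/2$, then $n_{\mathrm{AIM}}(N,1/(70k))\ge(N/k)^{k/2}$.**

**(iii) For fixed $\varepsilon<1/2$ and large even $N$, if $X$ is uniform on $\{|x|=N/2\}$, then $n_{\mathrm{AIM}}(N,\varepsilon)\ge\binom N{N/2}^{1/2}$.**

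Thus rare independent factors keep the sample size polynomial in $N$, but the degree must grow as $\varepsilon\to0$. Taking $k=N/2$ shows that no bound polynomial in both $N$ and $1/\varepsilon$ is possible, even for common factors.

# 3 Related Work and Discussion

AIM has the form of the noisy-OR model (Pearl(1988)). Its use for detecting interactions was developed in (Yu(2015)) and (Yu(2019)). The power of additive and multiplicative tests for two binary factors was studied in (Greenland(1983)). We know of no earlier minimax separation of AIM and LR against monotone alternatives.

The closest analogue is in distribution testing. (Rubinfeld(2009)) showed that uniformity of a monotone distribution on the cube can be tested with nearly linearly many samples, with a lower bound matching up to logarithms. The same paper gave an exponential lower bound for testing identity to a certain monotone product distribution. Those results concern single null distributions and unrestricted densities. Here the risks are bounded, and each null is a family with $N+1$ parameters.

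Our lower bounds descend from the random monotone formulas of (Talagrand(1996)) and (Blum(1998)). Lower bounds exponential in $\sqrt N$ are known for learning monotone functions (Blais(2015)) and for testing monotonicity from samples (Black(2024)). Our problem requires the random function to average to a prescribed logistic table. We obtain this exactly by racing causal rules against protective rules, using the shared exponential clocks of (Marshall(1967)).

The upper bounds use the low-degree method of (Bshouty(1996)). Lemma 4 is the argument of (Kahn(1988)) and (Friedgut(1998)), applied to bounded monotone functions. We use it at two scales, together with the covariance bound for AIM.

The results have limits. The test attaining (1) is not the likelihood ratio test of (Yu(2015)), and $N_0$ is very large, so we do not offer it as a practical procedure. The direction of each factor's effect is assumed known. The upper bounds transfer to case-control sampling with known prevalence, since $n$ cases and $n$ controls can then simulate $n$ random subjects. We have not treated unknown prevalence, and the factor $\log N$ in (2) remains open.

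# 4 Conclusions

For common, independent risk factors and a fixed effect size, all monotone departures from AIM can be detected with order $N/\log^2N$ subjects, and this order is optimal. The same task for LR requires $\exp(N^{1/2+o(1)})$ subjects. The gap persists for synergistic interactions. AIM's near-linear bound relies on its being a valid probability model at every factor vector, including those never observed.

# 5 Supplementary

**Appendix A: Proof of Theorem 2**

*Lemma 1:* Let $X$ have any distribution and let $a\in[0,\infty)^N$. There is a random function $L:\{0,1\}^N\to\mathbb R$ with the following properties.

(a) The function $a\cdot x+L(x)$ is nondecreasing in each $x_i$.

(b) Each $L(x)$ has the standard logistic distribution.

(c) If $p(x)=\Psi(x,L(x))$ for a fixed measurable $\Psi$ with values in $[0,1]$, and $r(x)=E\,p(x)$, then $\delta_n(p,r)\le4n^2\rho(a)$.

Theorem 2 follows by taking $f(x)=1\{b+a\cdot x+L(x)>0\}$. The equality in (3) follows from independence. The inequality uses $1-e^{-s/2}\ge\min(s,1)/3$ for $s\ge0$. Q.E.D.

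*Proof of Lemma 1:* For $T\subseteq\{1,\dots,N\}$, put

$$w(T)=\prod_{i\in T}(1-e^{-a_i/2})\prod_{i\notin T}e^{-a_i/2}.$$

Create two rules for each $T$. The rule $(+,T)$ applies to $x$ if $x_i=1$ for all $i\in T$. The rule $(-,T)$ applies if $x_i=0$ for all $i\in T$. Give every rule an independent exponential clock of rate $w(T)$, where a clock of rate zero is infinite.

Let $W_+(x)$ and $W_-(x)$ be the earliest clocks among the applicable rules of each sign. They are independent exponential variables with rates

$$\lambda_+(x)=e^{-\frac12\sum_ia_i(1-x_i)},\qquad\lambda_-(x)=e^{-\frac12\sum_ia_ix_i}.$$

Define

$$L(x)=\log\frac{\lambda_-(x)W_-(x)}{\lambda_+(x)W_+(x)}.$$

This is the log-ratio of two independent unit exponentials, which gives (b). Moreover,

$$a\cdot x+L(x)=\tfrac12\sum_ia_i+\log W_-(x)-\log W_+(x).$$

Increasing $x$ adds applicable $+$ rules and removes applicable $-$ rules. This gives (a).

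For (c), condition on the subjects' factor vectors $x^1,\dots,x^n$. Call a rule *shared* if it applies to at least two subjects. Define $L_j$ in the same way as $L(x^j)$, but replace the clocks of shared rules by fresh copies, drawn separately for each $j$. The $L_j$ are independent standard logistic variables. Hence statuses drawn with probabilities $\Psi(x^j,L_j)$ follow the table $r$ exactly.

We have $L_j=L(x^j)$ unless, for one of the two signs and one of the two sets of clocks, subject $j$'s earliest rule is shared. For the sign $+$ and either set of clocks, this has probability at most

$$\sum_{l\ne j}\frac{\lambda_+(x^j\wedge x^l)}{\lambda_+(x^j)}=\sum_{l\ne j}\exp\Big(-\tfrac12\sum_ia_ix_i^j(1-x_i^l)\Big),$$

where $\wedge$ is the coordinatewise minimum. For the sign $-$, the same bound holds with $x^j$ and $x^l$ exchanged in the exponent. Averaging over the factor vectors and summing over $j$ bounds the probability of any disagreement by $4n(n-1)\rho(a)$. Q.E.D.

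**Appendix B: Proof of the Lower Bounds in Theorem 1**

We use two lemmas, proved at the end of this Appendix.

*Lemma 2:* For each $N$, let $X$ have any distribution, let $r\in\mathcal G$, and let $p$ be a random table. Suppose that $\delta_{N^9}(p,r)\to0$. Then, with probability tending to one,

$$\operatorname{dist}(p,\mathcal G)^2\ge\|p-r\|^2-8N^{-3}.$$

If $p$ takes only the values 0 and 1, then also $\|p-r\|^2\ge E[r(1-r)]-6N^{-3}$ with probability tending to one.

*Lemma 3:* If $f$ is monotone with values in $\{0,1\}$, then $f$ and $(1+f)/2$ are pointwise limits of synergistic tables.

Suppose a test has level 0.05 at $q$, and has power at least 0.8 at the random table $p$ with probability $1-o(1)$. Then

$$0.8-o(1)\le0.05+\delta_n(p,q).\tag{4}$$

For large $N$, no such test exists when $\delta_n(p,q)\le1/2$.

Rejection probabilities are continuous in the table. So, by Lemma 3, a test with the required power against synergistic tables also has it at $f$ or $(1+f)/2$, whenever that table's distance from $\mathcal G$ strictly exceeds $\varepsilon$.

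**The bound for LR.** Put $s=1/(20\varepsilon^2)\ge1$ and $a_i=s/\sqrt V$, which is at most 1 for large $N$. The variable $Z=\sum_ia_i(X_i-\pi_i)$ has variance $s^2$, so $P(|Z|\le2s)\ge3/4$. Therefore

$$\frac1{4s+2}\int_{-2s-1}^{2s+1}E\,\sigma'(b+Z)\,db\ge\frac{\frac34\big(\sigma(1)-\sigma(-1)\big)}{6s}\ge\frac1{18s}.$$

Since $\sigma'=\sigma(1-\sigma)$, some $b$ gives a table $r=\sigma(b+Z)\in\mathrm{LR}$ with $E[r(1-r)]\ge\frac{10}9\varepsilon^2$.

Take $f$ from Theorem 2. By (3), $\delta_n(f,r)\le4n^2e^{-s\sqrt V/3}$. This tends to zero uniformly for $n\le e^{s\sqrt V/7}$, a range that includes $N^9$. By Lemma 2, $\operatorname{dist}(f,\mathcal G)>\varepsilon$ with probability tending to one. Now (4) gives the lower bound in (2).

**The bound for AIM.** Put $u=8\varepsilon^2\le0.32$ and $a_i=60\log N/V$. Define $Z$ as before, and let $r=\sigma(\operatorname{logit}u+Z)$. Then $\rho(a)\le N^{-20}$ for large $N$.

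Take $f$ from Theorem 2, and set $p=(1+f)/2$ and $\bar r=(1+r)/2$. By Lemma 1(c), both $\delta_{N^9}(f,r)$ and $\delta_{N^9}(p,\bar r)$ tend to zero. Also $EZ^2=3600\log^2N/V\to0$. Applying Lemma 2 to both pairs gives, with probability tending to one,

$$\operatorname{dist}(p,\mathcal G)^2\ge\tfrac14u(1-u)-o(1)>\varepsilon^2.$$

The constant table $q=(1+u)/2$ belongs to AIM. Taylor's theorem gives $|r-u|\le u|Z|+Z^2$, and $EZ^4\le a_1^4(3V^2+V)=o(EZ^2)$. The Kullback–Leibler divergence of one subject under $\bar r$ from one under $q$ is at most the chi-squared divergence. For $N\ge N_0$, the latter is

$$\frac{E(r-u)^2}{1-u^2}\le6u^2EZ^2\le\frac{K\varepsilon^4\log^2N}{N}.$$

Pinsker's inequality and the triangle inequality give $\delta_n(p,q)\le1/2$ for $n\le cN/(\varepsilon^4\log^2N)$. Now apply (4). Q.E.D.

*Proof of Lemma 2:* Halfspaces in $\mathbb R^N$ have VC dimension $N+1$. By Sauer's lemma, they cut out at most $2^{(N+1)^2}$ subsets $H$ of the cube.

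Take $N^9$ subjects. For a table $q$, let $A_q$ be the event that the sample mean of $C1_H(X)$ is within $N^{-3}$ of $\langle q,1_H\rangle$ for every $H$. Under $q$, Hoeffding's inequality shows that $A_q$ fails with probability at most $2^{(N+1)^2+1}e^{-2N^3}$.

When the data come from the random table $p$, the event $A_p$ therefore has probability tending to one. So does $A_r$, because $\delta_{N^9}(p,r)\to0$. On their intersection, $|\langle p-r,1_H\rangle|\le2N^{-3}$ for all $H$.

Every $g\in\mathcal G$ equals $\int_0^11\{g>y\}\,dy$, an average of halfspace indicators. Hence $|\langle p-r,g\rangle|\le2N^{-3}$ for all $g\in\mathcal G$. The first claim follows from

$$\|p-g\|^2\ge\|p-r\|^2+2\langle p-r,r-g\rangle.$$

The second follows from $\|p-r\|^2=E[r(1-r)]+\langle p-r,1-2r\rangle$, which holds when $p^2=p$. Q.E.D.

*Proof of Lemma 3:* The function $h(x)=2^{|x|}f(x)$ is nonnegative and monotone. Consider any $2\times2$ subtable. If $f$ vanishes at its top corner, then $h$ vanishes on the whole subtable. Otherwise $h_{11}\ge h_{10}+h_{01}$. In both cases $h_{11}+h_{00}-h_{10}-h_{01}\ge0$.

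Thus $\sigma(M(2h-1))$ and $\sigma(Mh)$ are synergistic for $M>0$. As $M\to\infty$, they tend to $f$ and $(1+f)/2$. Q.E.D.

**Appendix C: Proof of the Upper Bounds in Theorem 1**

For a monotone table $g$, let $\Delta_ig\in[0,1]$ be the change in $g$ when $x_i$ goes from 0 to 1. Define

$$I_i(g)=E[g(X)(X_i-\pi_i)]=v_iE\Delta_ig,\qquad I(g)=\sum_iI_i(g).$$

For a set $J$ of factors, $g_J=E[g\mid X_J]$ is monotone. It has $I_i(g_J)=I_i(g)$ for $i\in J$, and $I_i(g_J)=0$ otherwise.

Expand $g=\sum_S\hat g(S)\phi_S$ in the orthonormal basis $\phi_S=\prod_{i\in S}(x_i-\pi_i)/\sqrt{v_i}$. Then $\sqrt{v_i}\,\Delta_ig=\sum_{S\ni i}\hat g(S)\phi_{S\setminus\{i\}}$. For $d>0$, it follows that

$$\sum_{|S|>d}\hat g(S)^2\le\frac1d\sum_iv_iE(\Delta_ig)^2\le\frac{I(g)}d.\tag{5}$$

*Lemma 4:* There is a constant $\kappa=\kappa(\eta)$ with the following property. If $g$ is a monotone table, $0<\tau<1$, and $I_i(g)\le\tau$ for all $i\notin J$, then $\|g-g_J\|^2\le\kappa I(g)/\log(1/\tau)$.

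*Lemma 5:* Every table $q$ of the form in Theorem 3(i), and in particular every $q\in\mathrm{AIM}$, has $I(q)\le1$.

**The final step of each test.** Let $p$ be the true table. Given $J$ and an integer $d$, take $n_2$ fresh subjects. For each $S\subseteq J$ with $|S|\le d$, estimate $\hat p(S)$ by the sample mean of $C\phi_S(X)$. Let $\tilde p$ be the resulting polynomial.

There are at most $(|J|+1)^d$ estimates, each unbiased with variance at most $1/n_2$. By (5) and Markov's inequality, with probability at least 0.99,

$$\|\tilde p-p\|^2\le\|p-p_J\|^2+\frac{I(p_J)}d+\frac{100(|J|+1)^d}{n_2}.\tag{6}$$

Reject if $\operatorname{dist}(\tilde p,\mathcal M)>\varepsilon/2$. This decision is correct whenever $\|\tilde p-p\|<\varepsilon/2$.

**The test for LR.** By Cauchy–Schwarz, $I(p)=\mathrm{Cov}(C,|X|)\le\sqrt N/4$. Take all factors as $J$, with $d=\lceil4\sqrt N/\varepsilon^2\rceil$ and $n_2=\lceil1600(N+1)^d/\varepsilon^2\rceil$. The right side of (6) is at most $\varepsilon^2/8$. This proves the upper bound in (2).

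**The test for AIM.** Set

$$B=\frac{\varepsilon^2\log N}{96\kappa},\qquad\tau=N^{-1/3},\qquad\tau_0=e^{-96\kappa/\varepsilon^2},\qquad n_1=\Big\lceil\frac{400N}{B^2}\Big\rceil.$$

For large $N$ we have $B\ge4$ and $\tau\le\tau_0$. From $n_1$ subjects, compute the sample means $\tilde I_i$ of $C(X_i-\pi_i)$. Let

$$J_1=\{i:\tilde I_i\ge\tau/2\},\qquad J_0=\{i:\tilde I_i\ge\tau_0/2\}\subseteq J_1.$$

Reject at once if $\sum_i\tilde I_i>B/2$ or $\sum_{i\in J_1}\tilde I_i>2$. Otherwise $|J_0|\le4/\tau_0$. In that case, apply the final step with

$$J=J_0,\qquad d=\lceil96/\varepsilon^2\rceil,\qquad n_2=\lceil3200(4/\tau_0+1)^d/\varepsilon^2\rceil.$$

Since $n_2$ does not depend on $N$, the total $n_1+n_2$ satisfies the upper bound in (1) for $N\ge N_0$.

To check the test, note that $\sum_i\tilde I_i$ has variance at most $N/(4n_1)$. It is therefore within $B/4$ of $I(p)$ with probability at least 0.99. By Hoeffding's inequality, $|\tilde I_i-I_i(p)|\le\tau/4$ for all $i$, except with probability at most $2Ne^{-n_1\tau^2/8}\le0.01$. Assume that both events occur. Then

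$$\tfrac12\tilde I_i\le I_i(p)\le\tfrac32\tilde I_i\qquad(i\in J_1).$$

If $p\in\mathrm{AIM}$, Lemma 5 gives $\sum_i\tilde I_i\le1+B/4\le B/2$ and $\sum_{i\in J_1}\tilde I_i\le2$. So the test does not reject at once.

Now let $p$ be any monotone table that is not rejected at once. Then $I(p)\le B$ and $I(p_{J_1})\le3$. Also $I_i(p)\le\tau$ outside $J_1$, and $I_i(p)\le\tau_0$ outside $J_0$. By orthogonality and two applications of Lemma 4,

$$\|p-p_{J_0}\|^2=\|p-p_{J_1}\|^2+\|p_{J_1}-p_{J_0}\|^2\le\frac{3\kappa B}{\log N}+\frac{3\kappa}{\log(1/\tau_0)}=\frac{\varepsilon^2}{16}.$$

The other two terms in (6) are each at most $\varepsilon^2/32$. The total probability of error is thus at most 0.03. Q.E.D.

*Proof of Lemma 4:* We use the General Hypercontractivity Theorem (O'Donnell(2014), Chapter 10) with exponent 4. It states that, for independent coordinates whose outcomes all have probability at least $\eta$, every real function $h$ satisfies

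$$\sum_S\gamma^{2|S|}\hat h(S)^2\le\big(E|h|^{4/3}\big)^{3/2},\qquad\gamma=\eta^{1/4}/\sqrt3.$$

Take $h=\sqrt{v_i}\,\Delta_ig$ with $i\notin J$. The right side is at most $v_i(E\Delta_ig)^{3/2}\le I_i(g)\sqrt{2\tau/\eta}$. Sum over $i\notin J$ to control the sets of size at most $d$, and use (5) for the others. This gives

$$\|g-g_J\|^2=\sum_{S\not\subseteq J}\hat g(S)^2\le I(g)\Big(\frac1d+\gamma^{-2d}\sqrt{2\tau/\eta}\Big).$$

Choose $d=\log(1/\tau)/(8\log(1/\gamma))$, so that $\gamma^{-2d}=\tau^{-1/4}$. Since $\tau^{1/4}\log(1/\tau)<2$, the claim holds with $\kappa=8\log(1/\gamma)+2\sqrt{2/\eta}$. Q.E.D.

*Proof of Lemma 5:* Let $z=\beta_0+\beta\cdot x$. If $z>0$ and $x_i=1$, concavity gives

$$\Delta_iq(x)=F(z)-F(z-\beta_i)\le\frac{\beta_i}z\big(F(z)-F(0)\big).$$

Hence $\sum_ix_i\Delta_iq(x)\le1$, and this is also true when $z=0$. As $\Delta_iq$ does not depend on $x_i$, we have $I_i(q)=(1-\pi_i)E[X_i\Delta_iq]$. Summing over $i$ proves the claim. Q.E.D.

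**Appendix D: Proof of Theorem 3**

The test for AIM used only monotonicity and Lemma 5, so (i) is already proved.

For (ii), make an increasing affine change of argument so that $F$ has slope at least $m>0$ on $[0,1]$. This leaves the model unchanged. Let $R(t)=\min(\max(t,0),1)$. Then $F-mR$ is nondecreasing, with values in $[0,1-m]$.

For $0<\alpha\le1/(4\sqrt N)$, let $t(x)=\frac12+\alpha\sum_i(x_i-\pi_i)$. Take $L$ from Lemma 1 with all $a_i=\alpha$, and define

$$f=1\{\operatorname{logit}R(t)+L>0\},\qquad p=F(t)-mR(t)+mf.$$

The extended-real function $\operatorname{logit}R(t)-t$ is nondecreasing in $t$, and $t+L$ is monotone in $x$. Thus $f$ and $p$ are monotone tables. Their means are $R(t)$ and $F(t)$, both in $\mathcal G$. By Lemma 1(c) and (3),

$$\delta_n(f,R(t)),\ \ \delta_n(p,F(t))\le4n^2e^{-\alpha V/3}.$$

The variance of $t(X)$ is at most $1/64$. Hence $P(|t-\frac12|\le\frac14)\ge\frac34$, and $E[R(t)(1-R(t))]\ge9/64$. For either choice of $\alpha$ below, Lemma 2 applied to both pairs gives $\operatorname{dist}(p,\mathcal G)\ge3m/8-o(1)>m/3$ with probability tending to one.

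Taking $\alpha=1/(4\sqrt N)$ and applying (4) proves (ii), with $\varepsilon_F=m/3$.

For (iii), take $F(t)=1-e^{-\max(t,0)}$, $m=1/e$ and $\alpha=N^{-2/3}$. Then $m/3>0.12$, and (4) gives the sample size bound. Hoeffding's inequality gives $P(t(X)<0)\le e^{-1/(2\alpha^2N)}=e^{-N^{1/3}/2}$. Q.E.D.

**Appendix E: Proof of Theorem 4**

(i) Discard any constant factors. Lemma 5, (5) and (6) do not involve $\eta$. Use $100N$ subjects to estimate $I(p)$ within $1/2$ with probability at least 0.99. Reject if the estimate exceeds $3/2$. Otherwise $I(p)\le2$, and the final step of Appendix C applies with all factors as $J$ and $d=\lceil32/\varepsilon^2\rceil$.

(ii) Let $q(x)=1-e^{-|x|/k}\in\mathrm{AIM}$. Obtain $p$ by adding $\pm1/(30k)$, with independent fair signs, at every $x$ with $k\le|x|\le2k$. For $j\le2k$, the values of $q$ at $|x|=j$ and $|x|=j+1$ differ by at least $e^{-2}/(2k)>1/(15k)$. So $p$ is a monotone table.

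Unless two subjects share a perturbed factor vector, the statuses have the same conditional law as under $q$. Each such vector has probability at most $(k/N)^k$. Therefore

$$\delta_n(p,q)\le\tfrac12n^2(k/N)^k.$$

At $n=N^9$ this tends to zero uniformly in $19\le k\le N/2$. Indeed, $k\log(N/k)$ is concave in $k$, so it suffices to check the two endpoints.

The binomial variable $|X|$ has integer mean $k$, which is therefore its median. Together with Chebyshev's inequality, this gives $P(k\le|X|\le2k)\ge1/4$. By Lemma 2, with probability tending to one,

$$\operatorname{dist}(p,\mathcal G)^2\ge(60k)^{-2}-8N^{-3}>(70k)^{-2}.$$

Now apply (4).

(iii) Let $p$ be 0 for $|x|<N/2$, 1 for $|x|>N/2$, and an independent fair bit at each $x$ with $|x|=N/2$. This table is monotone. The constant table $q=1/2$ belongs to AIM, and $\|p-q\|=1/2$. The same argument about repeated factor vectors gives $\delta_n(p,q)\le\frac12n^2\binom N{N/2}^{-1}$. Lemma 2 and (4) complete the proof. Q.E.D.
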